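\documentclass[pre,aps,onecolumn]{revtex4}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Pone}{{\mathbb P}_1}
\newcommand{\Prand}{{\mathbb P}_{rand}}
\newcommand{\E}{{\rm E}}

\begin{document}

\title{An elementary proof of the strategy switch in the co-action minority game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the switch from random choice to win-stay lose-shift found by Sasidevan and Dhar in the co-action minority game, with $N=2M+1$ agents, one-day memory and discount parameter $\lambda$. As in their large-$N$ analysis, random choice is compared with the strategy that differs from it only after an $(M,M+1)$ split: the winners stay, and the losers shift with the probability that is best for them. Three one-line equations give the pay-offs exactly, for every $N$ and $\lambda$. For large $N$, this strategy benefits everybody when $1-\lambda$ is below a threshold asymptotic to $2(\pi M)^{-3/4}$, and harms the winners above it. The constant comes from the inequality $1+s^2\ge 2s$. The same formulas show that the choice between the two strategies changes with $\lambda$ for every odd $N\ge5$. We also show that the strategy is an exact co-action equilibrium, for fixed $N$ with $\lambda$ near $1$, and for large $N$ on the favourable side of the threshold.
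\end{abstract}

\maketitle

\section{Introduction}

The El Farol bar problem \cite{arthur} and the minority game \cite{cz} are standard models of agents who compete for a limited resource without talking to each other. An odd number of agents choose daily between two restaurants, and those in the less crowded one win. Reents, Metzler and Kinzel \cite{reents} showed that a probabilistic version of the win-stay lose-shift rule \cite{nowak} uses the resource very efficiently. Dhar, Sasidevan and Chakrabarti \cite{dsc} let the shift probability depend on the attendance. They found that a Nash analysis gives no satisfactory rule when the split is as even as possible.

Sasidevan and Dhar \cite{sd} resolved this with the co-action equilibrium, in which agents in the same situation optimize a common shift probability. They found that agents who discount the future by a factor $\lambda$ per day give up random choice for win-stay lose-shift when $\lambda$ is large enough. They solved the case $N=3$, treated $N=5$ and $7$ numerically, and derived the threshold for large $N=2M+1$,
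\begin{equation}
1-\lambda_{c1}\sim b_{max}M^{-3/4},\qquad b_{max}=2\pi^{-3/4}.
\label{main}
\end{equation}
This threshold compares random choice with one particular strategy: after an $(M,M+1)$ split the winners stay and the losers shift with their optimal probability, and after any other split everybody tosses a coin. Later work applied co-action to social dilemmas \cite{ss} and to agents with unlimited memory \cite{rd}. We know of no other derivation of Eq.~(\ref{main}).

The derivation in Sec.~VIII of \cite{sd} assumes a scaling form for the shift probability and truncates a $3\times3$ transition matrix. It then finds the three eigenvalues with their left and right eigenvectors, estimates each term of the spectral sum, and optimizes the result. In this paper we work directly with the pay-offs. The mean pay-off depends only on whether the split is even. The gap between a winner and a loser is, on each day, either kept, reversed or erased. These two observations give exact formulas with no matrix algebra. The scaling form then follows from an optimization over all shift probabilities.

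The grouping of the states into three classes is taken from \cite{sd}, and our mean and gap are the pay-off counterparts of the symmetric and antisymmetric basis vectors in its Sec.~VI. Following two agents until their futures agree is the usual idea of coupling \cite{lindvall}. We do not recompute the numerical thresholds of \cite{sd} for $N=5$ and $7$, which involve further parameters and a different selection rule.

The paper is arranged as follows. Sec.~\ref{game} defines the game, and Sec.~\ref{pay} finds the pay-offs. Sec.~\ref{finite} treats finite $N$. Sec.~\ref{large} proves the main result, Eq.~(\ref{main}), in the precise form of Theorem~\ref{thlarge}; it uses only Secs.~\ref{game} and \ref{pay}. Sec.~\ref{equil} is a supplement that checks the equilibrium conditions left unexamined in the large-$N$ analysis of \cite{sd}. Sec.~\ref{summ} is a summary.

\section{The co-action minority game}
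\label{game}

\subsection{Rules and pay-offs}

Each day, each of $N=2M+1\ge3$ agents goes to restaurant A or B. She wins if her restaurant has at most $M$ customers. She is in state $C_j$ if it has $j$ customers, herself included. A strategy $(p_1,\dots,p_N)$, common to all agents, tells each agent in $C_j$ to change restaurant with probability $p_j$, independently of the others. For $0\le\lambda<1$, we write $\delta=1-\lambda$ and define the pay-off
\begin{equation}
W_j=\delta\sum_{\tau\ge0}\lambda^\tau\,{\rm Prob}(\text{she wins on day }\tau+1\mid C_j\text{ on day }0).
\end{equation}
If $C_J$ is her state on the next day, then
\begin{equation}
W_j=\E[Y_J\mid C_j],\qquad Y_k=\delta\,{\bf 1}_{k\le M}+\lambda W_k .
\label{step}
\end{equation}
A strategy is a co-action equilibrium if each $p_j$ maximizes $W_j$ when the other components are held fixed. Here a change of $p_j$ applies to all agents in $C_j$, on all days.

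\subsection{The two strategies}

We call a day \emph{balanced} if its split is $(M,M+1)$. Under random choice $\Prand$, every $p_j$ is $1/2$. An agent then wins if fewer than $M$ of the $2M$ others join her. So her pay-off $w$, and the probability $r$ of a balanced day, are
\begin{equation}
w=\frac{1-u}{2},\qquad r=\frac{Nu}{M+1},\qquad\text{where }u=\binom{2M}{M}4^{-M}\sim(\pi M)^{-1/2}.
\end{equation}

The strategy $\Pone(p)$ has $p_M=0$, $p_{M+1}=p$, and $p_j=1/2$ for all other $j$. We denote by $p^*$ any value of $p\in[0,1]$ that maximizes $W_{M+1}$ under $\Pone(p)$. One exists by continuity, and all our statements hold for every such value. Following \cite{sd}, we ask whether $\Pone(p^*)$ gives every agent more than $w$.

\section{Determining the pay-offs}
\label{pay}

Suppose that the agents use $\Pone(p)$ and that today is balanced. Let $K$ be the number of losers who shift, and put
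\[
q=1-p,\qquad t=\E K=(M+1)p,\qquad h={\rm Prob}(K\ge2).
\]
Tomorrow is unbalanced with probability $h$. It has $M$ winners if $K=0$, and $M+1-K$ otherwise. So the expected fraction of winners tomorrow exceeds $w$ by
\begin{equation}
g=\frac{M+1-t-q^{M+1}}{N}-w\ \le\ \frac MN-w\ <\ \frac u2 .
\label{g}
\end{equation}
Let $w+G$ be the mean of today's pay-offs over all $N$ agents, and let $\Delta=W_M-W_{M+1}$ be the gap. Then
\begin{equation}
W_M=w+G+\frac{M+1}{N}\Delta,\qquad W_{M+1}=w+G-\frac MN\Delta .
\label{W}
\end{equation}

Consider first the mean. After an unbalanced day everybody tosses a coin, so all $W_j$ with $j\ne M,M+1$ have a common value $w+Z$. Averaging Eq.~(\ref{step}) over the agents, on an unbalanced day and on a balanced day, gives
\[
Z=\lambda\,[\,rG+(1-r)Z\,],\qquad G=\delta g+\lambda\,[\,(1-h)G+hZ\,].
\]
Put $R=\delta+\lambda r$. The first equation says that $G-Z=\delta G/R$, and the second then gives
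\begin{equation}
G=\frac{gR}{R+\lambda h},\qquad Z=\frac{\lambda r}{R}\,G .
\label{G}
\end{equation}

For the gap, follow one of today's winners, Alice, and one of today's losers, Bob. Tomorrow Alice wins with probability $q^{M+1}$, and Bob with probability $q-q^{M+1}$. If nobody shifts, they keep their states. If exactly one agent shifts and it is not Bob, they exchange states. In every other case their future pay-offs are equal, because either Bob has joined Alice or the day is unbalanced. Hence
\[
\Delta=\delta\,(2q^{M+1}-q)+\lambda\,(q^{M+1}-Mpq^M)\,\Delta ,
\]
that is,
\begin{equation}
\Delta=\frac{\delta\,(2q^{M+1}-q)}{\delta+\lambda\kappa},\qquad \kappa=1-q^M(1-t).
\label{D}
\end{equation}

Equations (\ref{W})--(\ref{D}) give all the pay-offs exactly. Since $\kappa\ge1-q^{M+1}\ge h$, the denominators $R+\lambda h$ and $\delta+\lambda\kappa$ are both at least $\delta+\lambda h\ge h$. Therefore
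\begin{equation}
G\le u/2,\qquad hG\le uR/2,\qquad h|\Delta|\le\delta .
\label{bounds}
\end{equation}

\section{The switch for finite $N$}
\label{finite}

For $N=3$ we have $w=1/4$, $r=3/4$, $h=p^2$ and $g=(1-4p^2)/12$. Equation~(\ref{W}) becomes
\[
W_2=\frac{4pq-\lambda p(q-p)}{[1-\lambda q(q-p)]\,[4-\lambda+4\lambda p^2]},
\]
which is the exact solution of \cite{sd}. We now fix any $N\ge5$ and look at the two ends of the range of $\lambda$.

At $\lambda=0$, the pay-off $W_{M+1}=q-q^{M+1}$ has its only maximum at $q^M=1/(M+1)$. There $W_M=(M+1)^{-1-1/M}<1/4\le w$. The pay-offs are jointly continuous in $p$ and $\lambda$, so $p^*$ tends to this maximizer as $\lambda\to0$. Thus $W_M<w$ for all small $\lambda$.

Now let $\lambda\to1$. Put $g_0=M/N-w=(u-1/N)/2$. This is positive, since $u$ is the largest of $N$ unequal binomial probabilities. The trial value $p=\sqrt\delta$ gives $G\to g_0$, and also $\Delta\to0$ because $\kappa\ge p$. Hence at $p^*$ we have $\liminf(W_{M+1}-w)\ge g_0$. If $p^*$ had a positive limit point, then along a subsequence $\Delta\to0$ and $G\to gr/(r+h)<g_0$, which is impossible. So $p^*\to0$, and $G$, $Z$ and $\Delta$ are eventually positive. We have proved the following.

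\begin{theorem}
\label{thfinite}
Fix an odd $N\ge5$. Under $\Pone(p^*)$, we have $W_M<w$ for all $\lambda$ close to $0$, and $W_j>w$ for every $j$ for all $\lambda$ close to $1$.
\end{theorem}

Suppose that the agents adopt $\Pone(p^*)$ when it benefits all of them, and $\Prand$ otherwise. Then $p_M$ jumps from $1/2$ to $0$ as $\lambda$ increases. Their strategy is thus a non-analytic function of $\lambda$ for every odd $N\ge5$.

\section{The large-$N$ limit}
\label{large}

We now determine where the switch occurs. Let $M\to\infty$, with $\lambda$ varying so that $\delta M^{3/4}\to b\in[0,\infty]$. Define
\[
s=\frac{t}{\sqrt{2R}},\qquad \beta=\frac{\delta}{u\sqrt{2R}},\qquad \gamma=\frac{b}{b_{max}} .
\]
Then $\beta\to\gamma$. Indeed, for finite $b$ we have $R\sim2u$, so $\beta\sim\delta/(2u^{3/2})$. For $b=\infty$, the bound $R\le\delta+2u$ gives $\beta\to\infty$.

Suppose that $\delta\to0$ and $h\to0$. Then $t\to0$, since $t\ge t_0>0$ forces $h\ge1-e^{-t_0}(1+t_0)-o(1)$. Hence $g\sim u/2$, $h\sim t^2/2$, $\kappa\sim2t$ and $q^{M+1}\to1$. Equations (\ref{G}) and (\ref{D}) become
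\begin{equation}
G\sim\frac u2\cdot\frac1{1+s^2},\qquad \frac MN\Delta\sim\frac u2\cdot\frac{\beta}{\beta u+2s},
\label{asym}
\end{equation}
where $\beta u\le\sqrt\delta\to0$. In particular, for finite $b$ and fixed $s>0$,
\begin{equation}
\frac{W_{M+1}-w}{u/2}\ \longrightarrow\ F(s)=\frac1{1+s^2}-\frac{\gamma}{2s}.
\label{F}
\end{equation}
Since $1+s^2\ge2s$, with equality at $s=1$, the function $F$ takes a positive value exactly when $\gamma<1$. This gives the threshold. It remains to check that $p^*$ cannot escape the range in which Eq.~(\ref{asym}) holds.

\emph{The case $b<b_{max}$.} Here $F(1)>0$, so at $p^*$ the gain $W_{M+1}-w$ is at least a positive constant times $u$. By Eq.~(\ref{bounds}),
\[
h\,(W_{M+1}-w)\le uR/2+\delta=O(u^{3/2}).
\]
Hence $h\to0$, and Eq.~(\ref{asym}) applies at $p^*$. It shows that $G>0$ and $\Delta>0$. Thus $W_M>W_{M+1}>w$ and $Z>0$, so everybody gains.

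If also $b>0$, Eq.~(\ref{asym}) shows that every limit point of $s$ at $p^*$ maximizes $F$ on $[0,\infty]$, where $F(0)=-\infty$ and $F(\infty)=0$. The maximum is positive, so it is attained where $F'=0$. At such a point,
\begin{equation}
\gamma=\frac{4s^3}{(1+s^2)^2},\qquad F(s)=\frac{1-s^2}{(1+s^2)^2},
\label{sstar}
\end{equation}
and so $s<1$. The function $4s^3/(1+s^2)^2$ increases strictly from $0$ to $1$ on $[0,1]$. The limit point is therefore unique.

\emph{The case $b>b_{max}$.} The trial value $t=1$ gives $\kappa=1$, $G>0$ and $\Delta\sim(2/e-1)\delta$. Since $1/2-1/e>1/10$, we have $W_{M+1}-w\ge\delta/10$ at $p^*$ for large $M$. Suppose that also $W_M\ge w$ along a subsequence. Then $G\ge\delta/20$. The first bound in Eq.~(\ref{bounds}) gives $\delta=O(u)$, and the second gives $h=O(u^2/\delta)\to0$. So Eq.~(\ref{asym}) applies, and
\[
\frac{M\Delta}{NG}\sim\frac{\beta(1+s^2)}{\beta u+2s}\ \ge\ \frac{\beta}{\beta u+1}\ \longrightarrow\ \gamma>1 .
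\]
By Eq.~(\ref{W}) this means $W_{M+1}<w$, a contradiction. This completes the proof of the main result.

\begin{theorem}
\label{thlarge}
Let $M\to\infty$ with $(1-\lambda)M^{3/4}\to b\in[0,\infty]$, and let $b_{max}=2\pi^{-3/4}$. Under $\Pone(p^*)$:
\begin{enumerate}
\item If $b<b_{max}$, then for all large $M$ we have $W_j>w$ for every $j$.
\item If $b>b_{max}$, then $W_M<w$ for all large $M$.
\item If $0<b<b_{max}$, and $s_*$ is the unique root in $(0,1)$ of $4s^3/(1+s^2)^2=b/b_{max}$, then
\[
p^*\sim2\pi^{-1/4}s_*M^{-5/4},\qquad W_{M+1}-w\sim\frac{1}{2\sqrt{\pi M}}\,\frac{1-s_*^2}{(1+s_*^2)^2}.
\]
\end{enumerate}
\end{theorem}

The variable $a$ of \cite{sd} is $2\pi^{-1/4}s$ to leading order. With this substitution, Eqs.~(\ref{F}) and (\ref{sstar}) are the formulas found there for the pay-off, the optimal $a$ and the optimal pay-off. If $\delta=bM^{-3/4}$ with $b>0$ fixed, and $s$ stays in a compact subset of $(0,\infty)$, all the relative errors above are $O(M^{-1/4})$. So we also recover the error term $O(M^{-3/4})$ given in \cite{sd} for the pay-off.

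Note that the threshold depends on the losers choosing what is best for themselves. If they settled for $q^M=1/2$, we would have $\Delta=0$ and $g=(u-p)/2$. For large $M$, everybody would then gain at every $\lambda>0$.

\section{The remaining equilibrium conditions}
\label{equil}

By definition, $\Pone(p^*)$ satisfies the equilibrium condition for $j=M+1$. In this section, which is not needed for Theorems~\ref{thfinite} and \ref{thlarge}, we check the other conditions.

\subsection{A one-day test}

We adapt the policy-improvement argument of dynamic programming \cite{howard}. Take any strategy, with pay-offs $W_i$, and change one component $p_j$. Let $\alpha_i$ be the resulting change in $\E[Y_J\mid C_i]$, with the numbers $Y_k$ held fixed. Only $\alpha_j$ and $\alpha_{N-j}$ can be non-zero. We claim that $W_j$ does not increase if
\begin{equation}
j\alpha_j+(N-j)\alpha_{N-j}\le0\qquad\text{and}\qquad\alpha_j\le\alpha_{N-j}.
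\label{test}
\end{equation}
For $j=N$ the condition is just $\alpha_N\le0$.

Let $X_i$ be the change in $W_i$. By Eq.~(\ref{step}), $X_i=\alpha_i+\lambda\E'[X_J\mid C_i]$, where $\E'$ refers to the new strategy. Average this over the agents, for each possible split. The largest of these means of $X$ is at most $\lambda$ times itself, so all of them are $\le0$. This settles $j=N$.

For $j<N$, put $D_i=X_i-X_{N-i}$ for $1\le i<N$, and follow one agent from each restaurant. Tomorrow they are either together or on opposite sides, so
\[
|D_i-(\alpha_i-\alpha_{N-i})|\le\lambda\max_k|D_k| .
\]
It follows that $\max_k|D_k|=|D_j|$. Then $D_j>0$ would give $D_j\le\lambda D_j$, so $D_j\le0$. As $X_j$ is the mean for its split plus $(N-j)D_j/N$, the claim follows.

\subsection{The minority on a balanced day}

Consider $\Pone(p)$ with $\delta\le1/8$, $t\le1/8$ and $G\ge0$. From $q^{M+1}\ge1-t$ we get $2q^{M+1}-q\ge1-2t$ and $\kappa\le2t$, so $\Delta\ge2\delta$. The mean of $Y$ over the agents, on a day when A has $k$ customers, is
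\begin{equation}
\bar Y(k)=\delta\,\frac{\min(k,N-k)}{N}+\lambda(w+Z)+\lambda(G-Z)\,{\bf 1}_{k\in\{M,M+1\}},
\label{Ybar}
\end{equation}
with $G\ge Z$.

Now make $p_M$ positive. If no winner shifts, the next day has the same law as before. So it is enough to check Eq.~(\ref{test}) conditionally on at least one winner shifting. With probability at least $1-t$ no loser shifts, and the day is then unbalanced. Thus the expected number of winners is at most $M-1+t$, whereas before it was at least $M-t$. The probability of a balanced day is at most $t$, whereas before it was at least $1-t$. By Eq.~(\ref{Ybar}), the first condition holds. The expected difference in $Y$ between Alice and Bob is at most $\delta+t\Delta$, which is less than its old value $\Delta$. So the second condition holds too.

\subsection{The agents who toss coins}

Let $S$ be a sum of $m$ independent Bernoulli variables with means at least $1/2$. Suppose that $\phi(m-k)=-\phi(k)$, and that $\phi(k)\ge0$ for $k<m/2$. Then
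\begin{equation}
\E\,\phi(S)\le0 .
\label{reflect}
\end{equation}
To see this, write each variable as a mixture of a fair coin and the constant $1$. Given which variables are constant, $S$ is symmetric and unimodal about a point at least $m/2$. Hence ${\rm Prob}(S=k)\le{\rm Prob}(S=m-k)$ for $k<m/2$, which gives Eq.~(\ref{reflect}).

Keep the assumptions of the previous subsection, and change $p_j$ for some $j\ne M,M+1$. The $j$ agents concerned now choose one restaurant, say A, with probability $1/2+\epsilon\ge1/2$. The rest still toss fair coins.

Introduce the bias one agent at a time. Each step changes the expectation of $\bar Y$ by $\epsilon\,\E[\bar Y(S+1)-\bar Y(S)]$, where $S$ counts the other $N-1$ agents in A. The function $\bar Y$ is symmetric about $N/2$ and non-decreasing for $k\le M$. So Eq.~(\ref{reflect}) applies, and gives the first condition in Eq.~(\ref{test}).

If $j<N$, take one biased and one unbiased agent. Their expected difference in $Y$ was zero, and is now $\epsilon\,\E[Y_{S+1}-Y_{N-S-1}]$, where $S$ counts the other $N-2$ agents in A. Since $Y_k\ge Y_{N-k}$ for $k\le M$, Eq.~(\ref{reflect}) gives the second condition.

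The argument of this subsection also applies to $\Prand$, for every $j$ and $\lambda$, with $G=Z=\Delta=0$. Finally, in the favourable cases of Secs.~\ref{finite} and \ref{large}, we found that $\delta\to0$, $t\to0$ and $G>0$. We conclude the following.

\begin{theorem}
\label{theq}
$\Prand$ is a co-action equilibrium for all $N$ and $\lambda$. The strategy $\Pone(p^*)$ is a co-action equilibrium for each fixed odd $N\ge5$ when $\lambda$ is close to $1$, and for all large $M$ when $(1-\lambda)M^{3/4}\to b<b_{max}$.
\end{theorem}

\section{Summary and concluding remarks}
\label{summ}

We have obtained the pay-offs of the strategy $\Pone$ exactly, from two equations for the mean and one for the gap. At large $N$, a loser on a balanced day gains $1/(1+s^2)$ from greater efficiency and loses $\gamma/(2s)$ by waiting for his turn, both in units of $u/2$. Comparing these two terms gives the threshold $1-\lambda_{c1}\sim2(\pi M)^{-3/4}$ of Sasidevan and Dhar. The same formulas show that the choice between $\Prand$ and $\Pone(p^*)$ switches for every odd $N\ge5$.

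Like the large-$N$ analysis of \cite{sd}, our results compare only these two strategies, and we do not classify all equilibria. The question raised there, whether a strategy that uses win-stay lose-shift at many splits is preferred at a much smaller $\lambda$, is not settled here.

\end{document}
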